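# Robust and Risk-Averse Reinforcement Learning with Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust or risk-averse policy must act well in states that the training environment almost never produces. Learning such a policy from ordinary episodes can take time exponential in the horizon. The usual remedy is a simulator that can be queried at any state. We determine what is possible when the simulator can only be reset to states it has already produced.

We consider kernelized dynamics with Gaussian noise and uncertainty sets defined by a general divergence. Let $p(\eta)$ be the smallest nominal probability that the uncertainty set can inflate to $\eta$. With $k$ features, horizon $H$ and accuracy $\epsilon$, restricting the simulator to resets adds $\tilde O(k/p(\epsilon/16H^2))$ queries to our random-access bound. We prove a lower bound of the same form. For iterated CVaR and $\chi^2$ sets, resets therefore make learning polynomial, with no coverage assumption. For Kullback–Leibler sets, learning remains exponential in $H^2/\epsilon$, and for total variation no finite bound exists.

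## 1 Introduction

A policy trained in simulation is often required to withstand conditions worse than those simulated. Distributionally robust reinforcement learning (RL) expresses this through an adversary who may perturb every transition. Risk-averse RL with a nested criterion, such as iterated conditional value at risk (CVaR), leads to the same Bellman equation.

Both objectives make exploration difficult. The adversary can arrange a long run of mildly unlikely transitions, so the learner must prepare for states whose nominal probability is exponentially small. Much of the theory avoids the difficulty by allowing queries at arbitrary states. Many simulators cannot be initialized in this way, but can save and restore a state they have reached. This leaves a basic question:

> *Do resets remove the exponential cost of exploration in robust and risk-averse RL with large state spaces, and how many queries are needed?*

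We answer it for kernelized dynamics, building on an idea of Ramesh et al. [1]. Under Gaussian noise, a small posterior variance at a state-action pair certifies its robust backup for all bounded value functions at once. We show that it also certifies a second backup, in which one draws $M$ successors and keeps the best. The number of samples needed per pair grows only as $\log M$. This second backup can be executed with resets, and it can follow the adversary into regions the learner has not seen.

### 1.1 Related Work

With random access to a simulator, tabular robust RL is studied in [2, 3] and tabular iterated CVaR in [4]. The closest work is [1], which treats continuous states by combining maximum variance reduction (MVR) [5] with dual forms of the robust backup. MVR queries the most uncertain pair in the whole domain, so the problem of reaching that pair does not arise there.

For episodic interaction, Lu et al. [6] prove hardness for total variation (TV) sets. He et al. [7] give upper and lower bounds in terms of a visitation ratio that can be exponential in the horizon. For iterated CVaR, the worst-case bounds in [8, 9] are exponential in the horizon and come with lower bounds. Curi et al. [10] avoid the issue by giving the learner control of the adversary during training.

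Resets, also called local access, are known to help in risk-neutral RL [11, 12]. They have been used for robust objectives as well. Gadot et al. [13] resample nominal successors to imitate the worst kernel, and Zhou et al. [14] define uncertainty sets through repeated successors. Lam et al. [15] estimate risk backups from repeated successors, under a kernel assumption on the risk-aware values. To our knowledge, the sample complexity with resets was open when structure is assumed only for the nominal dynamics.

Several of our tools have precedents. Planning to leave a set of known states is due to Kearns and Singh [16], and continuing from favorable samples is the splitting method [17]. Block and Polyanskiy [18] relate divergences to the cost of rejection sampling by truncating density ratios. Duchi and Namkoong [19] use rare events for one-step robust lower bounds. Kakade et al. [20] use a Gaussian change of measure in risk-neutral control.

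### 1.2 Main Contributions

Section 3 gives a variance reduction algorithm that needs only resets and does not use the rewards while sampling. Section 4 bounds its sample complexity by an estimation cost plus a discovery cost. Section 5 proves that the discovery cost is necessary for every divergence considered. For Rényi balls of radius at least $\log 4$, which include CVaR and $\chi^2$ sets, it also matches the estimation cost when the state dimension is at most $k$. This determines the minimax rate in that range up to logarithms.

## 2 Problem Setting

We consider a horizon $H\ge2$, states in $\mathbb R^d$, a fixed initial state $s_1$, and known measurable rewards $r_h(s,a)\in[0,1]$. The action set is finite, and no bound depends on its size. The nominal dynamics are

$$s_{h+1}=f(s_h,a_h)+\omega_h,\qquad \omega_h\sim\mathcal N(0,\sigma^2I),$$

with independent noise and known $\sigma>0$. We write $z=(s,a)$ and $P_y=\mathcal N(y,\sigma^2I)$.

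**Regularity assumptions:** As in [20], $f=W\phi$, where $\phi$ is a known measurable feature map into a separable Hilbert space. We assume $\|\phi\|\le1$ and that the unknown linear map $W$ satisfies $\|W\|_{\rm op}\le B$. When the feature dimension is finite, we call it $k$.

**Uncertainty sets:** Let $D$ be a divergence with $D(P\|P)=0$ that satisfies the data-processing inequality $D(TQ\|TP)\le D(Q\|P)$ for Markov kernels $T$. For a radius $\rho>0$, set

$$\mathcal P(y)=\{Q:D(Q\|P_y)\le\rho\},\qquad \mathcal R_yG=\inf_{Q\in\mathcal P(y)}\mathbb E_QG .$$

The robust value [21] of a deterministic Markov policy $\pi$ is given by $V^\pi_{f,H+1}=0$ and

$$V^\pi_{f,h}(s)=r_h(s,\pi_h(s))+\mathcal R_{f(s,\pi_h(s))}V^\pi_{f,h+1}.$$

The goal is an $\epsilon$-optimal policy at $s_1$, where $0<\epsilon\le H$.

Our main examples are the Rényi divergences of order $q\in(1,\infty]$. We write $q'=q/(q-1)$, with $q'=1$ for $q=\infty$. Order $2$ gives the $\chi^2$ ball of radius $e^\rho-1$. Order $\infty$ gives iterated CVaR at level $e^{-\rho}$.

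**Rarity function:** For $\eta\in(0,1]$, define

$$p(\eta)=\inf\{P_y(A):\ Q(A)\ge\eta\text{ for some }Q\in\mathcal P(y)\}.\tag{1}$$

This function is nondecreasing, satisfies $p(\eta)\le\eta$, and depends only on $D$ and $\rho$. Appendix C.1 derives the following values.

| Uncertainty set | $1/p(\eta)$ | $1/p(1)$ |
|---|---|---|
| CVaR at level $\alpha$ | $1/(\alpha\eta)$ | $1/\alpha$ |
| $\chi^2$, radius $R$ | between $R/\eta^2$ and $(1+R)/\eta^2$ | $1+R$ |
| Rényi of order $q$, radius $\rho\ge\log4$ | $\Theta_q(e^\rho\eta^{-q'})$ | $e^\rho$ |
| Kullback–Leibler (KL), radius $\rho$ | $\Theta(e^{\rho/\eta}/\eta)$ | $e^\rho$ |

We assume $p(\eta)>0$ for all $\eta>0$. TV violates this and is treated in Proposition 2.

**Access models:** A query $(s,a)$ returns a fresh sample from $P_{f(s,a)}$. With *random access*, any $s$ is allowed. With *resets*, $s$ must be $s_1$ or the answer to an earlier query. With *episodic access*, the learner can only run trajectories of length $H$ from $s_1$.

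## 3 Sampling Algorithm

The algorithm uses the parameters

$$\eta=\frac{\epsilon}{16H^2},\quad M_0=\frac{2\eta}{p(\eta)},\quad M=\lceil M_0\log 2H\rceil,\quad u=\frac{\eta}{3\sqrt{\log 2M}},\quad \lambda=\Big(\frac{\sigma u}{2B}\Big)^2.$$

**Gaussian process model:** Given a list $Z=(z_1,\dots,z_j)$, the posterior variance with regularization $\lambda$ has the variational form (see [5])

$$\Sigma_Z(z)=\min_{c\in\mathbb R^j}\Big\|\phi(z)-\sum_ic_i\phi(z_i)\Big\|^2+\lambda\|c\|^2 .\tag{2}$$

We call $z$ *known* if $\Sigma_Z(z)\le\lambda$. Let $J\ge1$ bound the length of any sequence in which each pair is unknown given its predecessors. Every pair in $Z$ is queried

$$n=\lceil12(d+J+2\log(2/\delta))/u^2\rceil$$

times, giving an average successor $\bar y_i$. The model is $\hat f(z)=\sum_ic_i(z)\bar y_i$, where $c(z)$ attains the minimum in (2).

**Branching:** For measurable $G:\mathbb R^d\to[0,1]$, let

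$$\mathcal B_yG=\mathbb E\max_{i\le M}G(X_i),\qquad X_1,\dots,X_M\overset{\rm iid}\sim P_y .$$

We plan with this operator to maximize the chance of reaching an unknown pair. Set $G_{H+1}=0$, $G_h(s)=\max_aG_h(s,a)$, and

$$G_h(s,a)=\begin{cases}1&\text{if }(s,a)\text{ is unknown},\\ \mathcal B_{\hat f(s,a)}G_{h+1}&\text{otherwise}.\end{cases}\tag{3}$$

> **Algorithm 1: Variance reduction with resets**
>
> Start with $Z$ empty and repeat:
>
> 1. Compute $\hat f$, the known set, and the functions (3).
> 2. If $G_1(s_1)\le2H\eta$, stop and return a robust optimal policy for $\hat f$.
> 3. Otherwise run a *trial* from $s_1$. For $h=1,\dots,H$, choose $a_h$ maximizing $G_h(s_h,\cdot)$.
>    - If $(s_h,a_h)$ is unknown, append it to $Z$, query it $n$ times, and end the trial.
>    - If it is known, query it $M$ times and let $s_{h+1}$ be the answer with the largest $G_{h+1}$.

Apart from $s_1$, the simulator only has to store the current state and the best successor so far.

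**Lemma 1.** *With probability at least $1-\delta/2$, every model computed by Algorithm 1 satisfies $\|\hat f(z)-f(z)\|\le\sigma u$ at all its known pairs. With $k$ features, one can take $J=O(k\log(2+1/\lambda))$. In general, one can take $J$ to be twice the number of sets of diameter $\sqrt{\lambda/2}$ needed to cover the range of $\phi$.*

In particular, $J$ is at most polynomial in $1/\lambda$ for Matérn and squared exponential kernels on bounded inputs of fixed dimension.

## 4 Sample Complexity

**Theorem 1 (Sample complexity with resets).** *With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal robust policy after*

$$N=O\left(\frac{J\,(J+d+\log\frac2\delta)\,H^4\log 2M}{\epsilon^2}+\frac{(J+\log\frac2\delta)\log 2H}{p(\epsilon/16H^2)}\right)$$

*queries. On the same event, the final model yields an $\epsilon$-optimal policy for every choice of rewards. With $k$ features,*

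$$N=\tilde O\left(\frac{k(k+d)H^4}{\epsilon^2}+\frac{k}{p(\epsilon/16H^2)}\right).\tag{4}$$

Here $\tilde O$ hides logarithms of $k,d,H,1/\epsilon,1/\delta,B/\sigma$ and $1/p(\eta)$.

The first term pays for estimation. It is the only term needed with random access, where unknown pairs can be appended directly until none remain. The second term pays for finding those pairs with resets.

For iterated CVaR, the second term is $\tilde O(kH^2/(\alpha\epsilon))$, which is of lower order as $\epsilon\to0$. For a $\chi^2$ ball of radius $R$, it is $\tilde O(k(1+R)H^4/\epsilon^2)$. The visitation ratio of [7] and the exponential factors of [8, 9] do not appear.

The proof is in Appendix B and has three steps.

**Step (i):** Branching does almost as well as any distribution in the uncertainty set.

**Lemma 2.** *For every $y$ and measurable $G:\mathbb R^d\to[0,1]$,*

$$\sup_{Q\in\mathcal P(y)}\mathbb E_QG\le\eta+\big(1-\tfrac1{2H}\big)^{-1}\mathcal B_yG .$$

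**Step (ii):** An accurate mean makes both backups accurate, uniformly in $G$. This extends the central estimate of [1] to general divergences and to branching.

**Lemma 3.** *If $\|y-y'\|\le\sigma u$, then for every measurable $G:\mathbb R^d\to[0,1]$,*

$$|\mathcal R_yG-\mathcal R_{y'}G|\le2\eta,\qquad|\mathcal B_yG-\mathcal B_{y'}G|\le\eta .$$

A union bound over the $M$ samples would require $u$ of order $\eta/M$. Gaussian tails allow $\eta/\sqrt{\log M}$, which keeps polynomial factors of $M$ out of the estimation cost.

**Step (iii):** Up to $O(H\eta)$ and a constant factor, $G_1(s_1)$ bounds the normalized evaluation error of every policy from above. It also bounds the success probability of a trial from below. Thus either the model is already sufficient, or a trial finds a new pair with probability at least $H\eta$.

## 5 Lower Bounds

Say that a learner *succeeds* if it returns an $\epsilon$-optimal policy with probability at least $3/4$ on every instance. Our hard instances have $d=1$, and unused coordinates extend them to any $d$. Their features are piecewise constant in the state.

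**Theorem 2 (Lower bounds with resets).** *Let $H\ge4$, $k\ge5$ and $\epsilon\le H/64$. Suppose $B/\sigma\ge3k\Delta$, where $\Delta=\sqrt{2\log(2/p(\epsilon/H^2))}$.*

*(a) For every uncertainty set as in Section 2, there are rewards and a $k$-dimensional feature map for which a successful learner with resets needs*

$$N\ge\frac{k}{10\,p(64\epsilon/H^2)} .$$

*(b) Consider a Rényi ball of order $q$ and radius $\rho\ge\log4$. If $\epsilon\le H/(64q')$ and $k\ge C_q$, there are rewards and a $k$-dimensional feature map for which $N\ge c_qk^2H^4/\epsilon^2$ is needed, even with random access. The positive constants $c_q,C_q$ depend only on $q$.*

Under the conditions of (b), and for $d\le k$, the minimax sample complexity with resets is therefore

$$\tilde\Theta_q\left(\frac{k^2H^4}{\epsilon^2}+k\,e^{\rho}\Big(\frac{H^2}{\epsilon}\Big)^{q'}\right).$$

For KL sets, it is $\exp(\Theta(\rho H^2/\epsilon))$ up to polynomial factors. The estimation term of Theorem 1 remains polynomial in that case, so random access is exponentially stronger than resets.

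**Other access models and uncertainty sets:** The next two statements adapt the mechanisms of [7, 8] and [6], respectively, to our model.

**Proposition 1 (Episodic access).** *Let $H\ge3$, $\epsilon=1/4$ and $p(1)<\beta<1$. There are instances with $k=3$ and $B/\sigma$ polynomial in $H$ on which a successful episodic learner needs at least $\beta^{-(H-2)}/4$ episodes.*

For CVaR and $\chi^2$ sets, resets are thus exponentially stronger than episodic access.

**Proposition 2 (TV sets).** *Let $D$ be TV, $\rho\le1/2$ and $\epsilon=\rho/4$. For every $N$, there are rewards and a feature map with $k=d=B=\sigma=1$ and $H=3$ for which no learner with resets succeeds within $N$ queries.*

## 6 Conclusions

With resets, the cost of robust exploration is governed by the rarest *one-step* event that the adversary can make significant. This cost is polynomial for CVaR and $\chi^2$ sets, exponential for KL sets, and unbounded for TV sets.

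Our results count simulator queries and assume that planning in the learned model is exact. We have not shown that the estimation term is optimal for small radii or for $d>k$. Particular smooth kernels may also permit extrapolation that beats our worst-case lower bounds.

## References

1. S. S. Ramesh, P. G. Sessa, Y. Hu, A. Krause, I. Bogunovic. Distributionally robust model-based reinforcement learning with large state spaces. arXiv:2309.02236, 2023.
2. K. Panaganti, D. Kalathil. Sample complexity of robust reinforcement learning with a generative model. AISTATS, 2022.
3. L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. NeurIPS, 2023.
4. Z. Deng, S. Khan, S. Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. AISTATS, 2025.
5. S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. NeurIPS, 2021.
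6. M. Lu, H. Zhong, T. Zhang, J. Blanchet. Distributionally robust reinforcement learning with interactive data collection. NeurIPS, 2024.
7. Y. He, Z. Liu, W. Wang, P. Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. ICML, 2025.
8. Y. Du, S. Wang, L. Huang. Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path. ICLR, 2023.
9. Y. Chen, Y. Du, P. Hu, S. Wang, D. Wu, L. Huang. Provably efficient iterated CVaR reinforcement learning with function approximation and human feedback. ICLR, 2024.
10. S. Curi, I. Bogunovic, A. Krause. Combining pessimism with optimism for robust and efficient model-based deep reinforcement learning. ICML, 2021.
11. D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári. Efficient local planning with linear function approximation. ALT, 2022.
12. Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.
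13. U. Gadot, K. Wang, N. Kumar, K. Levy, S. Mannor. Bring your own (non-robust) algorithm to solve robust MDPs by estimating the worst kernel. ICML, 2024.
14. R. Zhou, T. Liu, M. Cheng, D. Kalathil, P. R. Kumar, C. Tian. Natural actor-critic for robust reinforcement learning with function approximation. NeurIPS, 2023.
15. T. Lam, A. Verma, B. K. H. Low, P. Jaillet. Risk-aware reinforcement learning with coherent risk measures and non-linear function approximation. ICLR, 2023.
16. M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
17. H. Kahn, T. E. Harris. Estimation of particle transmission by random sampling. NBS Applied Mathematics Series, 1951.
18. A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.
19. J. Duchi, H. Namkoong. Learning models with uniform performance via distributionally robust optimization. Annals of Statistics, 2021.
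20. S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
21. G. Iyengar. Robust dynamic programming. Mathematics of Operations Research, 2005.
22. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

## Appendix A. Guarantees for the Learned Model

*Proof of Lemma 1.* Each appended pair receives fresh queries. Hence the errors $\bar y_i-f(z_i)$ are the first columns of a $d\times J$ matrix $\Omega$ with independent $\mathcal N(0,\sigma^2/n)$ entries, however the pairs are selected.

A standard Gaussian $d\times J$ matrix has operator norm at most $\sqrt d+\sqrt J+t$ with probability at least $1-e^{-t^2/2}$ [22, Theorem II.13]. Our choice of $n$ therefore gives $\|\Omega\|_{\rm op}\le\sigma u/2$ with probability at least $1-\delta/2$.

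At a known pair, (2) gives $\|c(z)\|\le1$ and $\|\phi(z)-\sum_ic_i(z)\phi(z_i)\|\le\sqrt\lambda$. Thus

$$\|\hat f(z)-f(z)\|\le B\sqrt\lambda+\|\Omega\|_{\rm op}\le\sigma u .$$

Now take $j$ successively unknown pairs, with Gram matrix $K$. With $k$ features,

$$2^j<\prod_{i\le j}\Big(1+\frac{\Sigma_{z_1,\dots,z_{i-1}}(z_i)}{\lambda}\Big)=\det(I+K/\lambda)\le\Big(1+\frac j{k\lambda}\Big)^k ,$$

so $j=O(k\log(2+1/\lambda))$. For the covering bound, suppose two pairs of $Z$ have features in the same covering set. Taking coefficients $(1/2,1/2)$ in (2) shows that every pair with features in that set is known. ∎

## Appendix B. Sample Complexity with Resets

**Lemma 4 (Truncation).** *For each $Q\in\mathcal P(y)$, there is a set $A$ with $Q(A)\le\eta$ and $Q|_{A^c}\le M_0P_y$.*

*Proof.* Let $A$ consist of a $P_y$-null set carrying the singular part of $Q$ and the set where the density of $Q$ with respect to $P_y$ exceeds $M_0$.

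Suppose $P_y(A)\ge p(\eta)/2$. Since $P_y$ has no atoms, some $A'\subset A$ has $P_y(A')=p(\eta)/2$. Then $Q(A')\ge M_0p(\eta)/2=\eta$, contradicting (1). So $P_y(A)<p(\eta)$, and (1) gives $Q(A)<\eta$. ∎

*Proof of Lemma 2.* Fix $t\in[0,1]$ and let $x=P_y(G>t)$. Lemma 4 gives $Q(G>t)\le\eta+\min(1,M_0x)$. By concavity and monotonicity of $x\mapsto1-e^{-Mx}$,

$$\Pr\Big(\max_iG(X_i)>t\Big)\ge1-e^{-Mx}\ge(1-e^{-M/M_0})\min(1,M_0x).$$

Since $e^{-M/M_0}\le1/(2H)$, integrating over $t$ proves the claim. ∎

*Proof of Lemma 3.* Assume $y\ne y'$, and let $g,g'$ be the densities of $P_y,P_{y'}$. Define a kernel $T$ that replaces $x$, with probability

$$b(x)=(1-g'(x)/g(x))_+,$$

by a draw from the normalized density $(g'-g)_+$. Otherwise it keeps $x$. Then $TP_y=P_{y'}$.

We have $b\le(\log(g/g'))_+\le u|\xi|+u^2/2$, where $\xi$ is the component of $(x-y)/\sigma$ along $y'-y$. Under $P_y$, $\xi$ is standard normal.

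Let $\mu\le MP_y$ be a measure of mass at most one. Put $t_0=\sqrt{2\log2M}$, which is at least $1.8$ because $M\ge3$. Then

$$\int|\xi|\,d\mu\le\int_0^\infty\min(1,2Me^{-t^2/2})\,dt\le t_0+1/t_0,$$

and consequently

$$\int b\,d\mu\le u(t_0+1/t_0+1/2)\le2ut_0\le\eta.\tag{5}$$

For $Q\in\mathcal P(y)$, data processing gives $TQ\in\mathcal P(y')$. Lemma 4 and (5), with $M_0\le M$, give

$$\mathbb E_{TQ}G\le\mathbb E_QG+\int b\,dQ\le\mathbb E_QG+2\eta .$$

Hence $\mathcal R_{y'}G\le\mathcal R_yG+2\eta$.

Next apply $T$ independently to $X_1,\dots,X_M$. The sample that maximized $G$ has law at most $MP_y$, so by (5) it is replaced with probability at most $\eta$. If it is kept, the maximum does not decrease. Hence $\mathcal B_{y'}G\ge\mathcal B_yG-\eta$. Exchanging $y$ and $y'$ finishes the proof. ∎

This argument applies to every $\eta>0$, so $\mathcal R_yG$ is continuous in $y$ and our recursions are measurable. Transporting near-minimizers from a countable dense set of means by $T$ also gives measurable near-optimal adversaries. The robust value is therefore the infimum of the expected return over adversaries.

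*Proof of Theorem 1.* Call a model *accurate* if it satisfies the error bound of Lemma 1.

**Correctness.** Fix an accurate model, any rewards, and any policy $\pi$. Set

$$E_h=\frac{|V^\pi_{f,h}-V^\pi_{\hat f,h}|}{H},\qquad \gamma_h=\Big(1-\frac1{2H}\Big)^{-(H+1-h)}\in[1,2].$$

We show by backward induction that

$$E_h\le\gamma_hG_h+4(H+1-h)\eta.\tag{6}$$

This is clear for $h=H+1$. If $z=(s,\pi_h(s))$ is unknown, then $G_h(s)=1\ge E_h(s)$. If $z$ is known, apply Lemma 3, then the induction hypothesis and Lemma 2:

$$\begin{aligned}E_h(s)&\le2\eta+\sup_{Q\in\mathcal P(\hat f(z))}\mathbb E_QE_{h+1}\\&\le2\eta+4(H-h)\eta+\gamma_{h+1}\eta+\gamma_h\mathcal B_{\hat f(z)}G_{h+1}\\&\le4(H+1-h)\eta+\gamma_hG_h(s).\end{aligned}$$

At termination, (6) gives $E_1(s_1)\le8H\eta$. Every policy is thus evaluated to within $8H^2\eta=\epsilon/2$, and the returned policy is $\epsilon$-optimal.

**Number of queries.** Suppose the current model is accurate. Let $F_h(s)$ be the true probability that a trial at state $s$ and stage $h$ goes on to find an unknown pair. We claim that $F_h\ge G_h-(H+1-h)\eta$. If the chosen pair $z$ is unknown, then $F_h(s)=1$. Otherwise, induction and Lemma 3 give

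$$F_h(s)\ge\mathcal B_{f(z)}G_{h+1}-(H-h)\eta\ge G_h(s)-(H+1-h)\eta .$$

Trials are run only when $G_1(s_1)>2H\eta$, so each finds a pair with conditional probability at least $H\eta$.

Let $Y_t=1$ if trial $t$ finds a pair, or if the algorithm has stopped or holds an inaccurate model before that trial. Otherwise let $Y_t=0$. Each $Y_t$ has conditional mean at least $H\eta$. For

$$T_0=\big\lceil8(J+\log(2/\delta))/(H\eta)\big\rceil,$$

the Chernoff bound gives $\sum_{t\le T_0}Y_t>J$ with probability at least $1-\delta/2$.

At most $J$ pairs can be found. On this event and that of Lemma 1, the algorithm therefore stops within $T_0$ trials. It uses at most $Jn+T_0HM$ queries. Substituting $M/\eta=O(\log(2H)/p(\eta))$ gives the stated bound. ∎

## Appendix C. Proofs of the Lower Bounds

We rescale to $\sigma=1$ and write $\Phi$ for the standard normal distribution function. We will use the elementary bound

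$$1-e^{-x\lfloor H/2\rfloor}\ge xH/4\qquad\text{for }0\le xH\le1.\tag{7}$$

### C.1 The Rarity Function

**Lemma 5.** *If $p(\eta)<P_y(A)<1$, then $\mathcal P(y)$ contains $wP_y(\cdot\mid A)+(1-w)P_y(\cdot\mid A^c)$ for some $w\ge\eta$.*

*Proof.* By (1), there are $Q\in\mathcal P(y)$ and $A'$ with $Q(A')\ge\eta$ and $P_y(A')<P_y(A)$. Enlarge $A'$ until $P_y(A')=P_y(A)$. Let $T$ draw from $P_y(\cdot\mid A)$ on $A'$ and from $P_y(\cdot\mid A^c)$ elsewhere. Then $TP_y=P_y$, so $TQ$ is the required law. ∎

By data processing in both directions, such a mixture has divergence $D(\mathrm{Ber}(w)\|\mathrm{Ber}(P_y(A)))$. Thus $p$ can be computed from Bernoulli pairs.

For Rényi balls, Hölder's inequality gives

$$Q(A)\le(e^\rho P_y(A))^{1/q'},\tag{8}$$

so $p(\eta)\ge e^{-\rho}\eta^{q'}$. Equality holds if $q=\infty$ or $\eta=1$. For finite $q$ and $\beta\le\eta$, the pair $(\mathrm{Ber}(\eta),\mathrm{Ber}(\beta))$ is feasible when $\eta^q\beta^{1-q}+1\le e^{(q-1)\rho}$. Together with $p(\eta)\le\eta$, this gives

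$$p(\eta)\le\eta^{q'}\big(e^{(q-1)\rho}-1\big)^{-1/(q-1)} .$$

For KL and $\beta\le\eta$, the Bernoulli divergence lies between $\eta\log(\eta/\beta)-\eta$ and $\eta\log(\eta/\beta)$. Hence $\eta e^{-\rho/\eta-1}\le p(\eta)\le\eta e^{-\rho/\eta}$. At $\eta=1$ the divergence equals $\log(1/\beta)$, so $p(1)=e^{-\rho}$.

### C.2 Proof of Theorem 2(a)

**Construction.** Put

$$m=k-1,\qquad \eta_1=64\epsilon/H^2,\qquad \beta=2p(\eta_1)\le1/2,\qquad \tau=2\Phi(-\Delta).$$

Then $\tau<p(\epsilon/H^2)\le\min(\beta,\epsilon/H^2)$.

Let $R_i=[(2i-1)\Delta,(2i+1)\Delta)$ for $0\le i\le m$. For $i\ge1$, choose $A_i\subset R_i$ with $P_{2i\Delta}(A_i)=\beta$. The reward is one on $R_1\cup\dots\cup R_m$ and zero elsewhere. The initial state is $s_1=-2\Delta$, and the actions are $1,\dots,m$.

Define $f_0(s_1,a)=2a\Delta$. Let $f_0=2i\Delta$ on $R_i\setminus A_i$ for $i\ge1$, and $f_0=0$ elsewhere. Under $f_0$, each $A_i$ leads to the unrewarded region $R_0$. Instance $j$ makes one of these sets harmless:

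$$f_j=f_0+2j\Delta\,\mathbf 1_{A_j}.$$

All instances use the features $(f_0/(2m\Delta),\mathbf 1_{A_1},\dots,\mathbf 1_{A_m})$, which have norm at most one. Their coefficients have norm at most $3k\Delta$.

**Values.** Consider instance $j$. After first action $j$, any adversary leaves $R_j$ with probability less than $\epsilon/H^2$ per step, by (1). The value is therefore at least $H-1-\epsilon$.

After first action $i\ne j$, let the adversary use the law from Lemma 5 for $A_i$, with $w\ge\eta_1$, whenever the mean is $2i\Delta$. Otherwise it uses the nominal law. With probability at least

$$\big(1-(1-w)^{\lfloor H/2\rfloor}\big)(1-2\tau)^H\ge\frac{\eta_1H}4\cdot\frac34,$$

the trajectory hits $A_i$ within $\lfloor H/2\rfloor$ transitions and then stays in $R_0$. It then loses at least $H/4$ of the possible reward $H-1$. The value is at most $H-1-3\epsilon$, so an $\epsilon$-optimal policy must start with action $j$.

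**Information.** Under $f_0$, a query lands in $\bigcup_iA_i$ with probability at most $\beta+\tau\le2\beta$. The expected number of indices $j$ for which $A_j$ is visited or $j$ is the returned first action is therefore at most $2\beta N+1$. For some $j$, this event has probability at most $(2\beta N+1)/m$.

With resets, the runs under $f_0$ and $f_j$ can be coupled to agree until $A_j$ is visited. Success under $f_j$ thus requires $(2\beta N+1)/m\ge3/4$. Hence $N\ge m/(4\beta)\ge k/(10p(\eta_1))$. ∎

### C.3 Proof of Theorem 2(b)

**Construction.** Let $S=(-\infty,t]$, where $\Phi(t)=e^{-\rho}\le1/4$. Then $t\le-1/2$ and $\kappa:=\Phi'(t)/\Phi(t)\ge1$. Put

$$m=k-1,\qquad x=22\epsilon/H^2,\qquad v=4q'x/\kappa\le1/2 .$$

The actions form a finite subset of the unit sphere in $\mathbb R^m$, chosen so that every $\theta$ has an action with $\langle\theta,a\rangle\ge\|\theta\|/2$. Start at $s_1=t$ and use the reward $\mathbf 1_{S^c}$. The mean is $v\langle\theta,a\rangle$ on $S$ and $\Delta$ off $S$, so the features are $(a\mathbf 1_S,\mathbf 1_{S^c})$. The instances are indexed by $\Theta=\{\theta:1/2\le\|\theta\|\le2\}$.

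**Optimal value.** Some action has mean $y\ge v/4$ on $S$. By (8) and log-concavity of $\Phi$, any adversary then keeps the state in $S$ with probability at most

$$(\Phi(t-y)/\Phi(t))^{1/q'}\le e^{-\kappa y/q'}\le e^{-x}.$$

From outside $S$, it returns to $S$ with probability less than $\epsilon/H^2\le1/(4H)$ per step. By (7), the optimal value is at least $\frac{xH}4\cdot\frac34\cdot\frac H2\ge2\epsilon$.

**Value of any policy.** Let $\mu=P_0(\cdot\mid S)$. At a state in $S$ with mean $y\in[-1,1]$, the adversary acts as follows.

- If $y\le0$, it uses $\mu$. On $S$, the density of $\mu$ with respect to $P_y$ is $e^{\rho-ys+y^2/2}\le e^\rho$.
- If $y>0$, it uses $P_y(\cdot\mid(-\infty,t+y])$. Its density with respect to $P_y$ is at most $e^\rho$. Its restriction to $S$ is at most $\mu$, and its mass outside $S$ is at most $\kappa y$.

Both laws are feasible. Set $\mu_1=\delta_{s_1}$ and $\mu_h=\mu$ for $h\ge2$. Summing the probabilities of a first exit from $S$ gives

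$$V^\pi_{f,1}(s_1)\le\kappa vH\sum_{h=1}^H\int|\langle\theta,\pi_h(s)\rangle|\,d\mu_h(s).\tag{9}$$

**Information.** Draw $\theta\sim\mathcal N(0,I/m)$. After at most $N$ queries, the posterior is Gaussian with covariance $C=(mI+v^2\sum_ia_ia_i^\top)^{-1}$, where the sum is over queries in $S$. Since $1/(m+\ell)\ge1/m-\ell/m^2$ for $\ell\ge0$, the posterior mean $\bar\theta$ satisfies

$$\mathbb E\|\bar\theta\|^2=1-\mathbb E\operatorname{tr}C\le Nv^2/m^2 .$$

Every unit vector $a$ chosen from the data therefore has $\mathbb E\langle\theta,a\rangle^2\le1/m+Nv^2/m^2$.

For large $m$, Chebyshev's inequality gives $\Pr(\theta\in\Theta)\ge2/3$. By (9), the output $\pi$ of a successful learner satisfies

$$\epsilon/2\le\mathbb E\big[\mathbf 1_\Theta V^\pi_{f,1}(s_1)\big]\le88q'\epsilon\sqrt{1/m+Nv^2/m^2}.$$

If $m\ge2(176q')^2$, then $N\ge m^2/(2(176q')^2v^2)$. Since $v\le88q'\epsilon/H^2$, the claim follows. ∎

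### C.4 Proof of Proposition 1

Choose a new $\Delta$ such that $\tau=2\Phi(-\Delta)$ is less than each of $p(1/8)$, $1-\beta$ and $\beta^{H-2}/H$. Use the intervals $R_j$ from C.2, and choose $A_j\subset R_j$ with $P_{2j\Delta}(A_j)=\beta$ for $1\le j\le H-2$. Let $s_1=0$ and $A_0=\{0\}$.

There are two actions, and the unknown parameter $\theta$ is one of them. The mean is $2(j+1)\Delta$ on $A_j$ for $j<H-2$, is $-2\Delta\,\mathbf 1\{a\ne\theta\}$ on $A_{H-2}$, and is zero elsewhere. Three features and $B=O(H\Delta)$ suffice. The only nonzero reward is $r_H=\mathbf 1\{s>-\Delta\}$.

Always playing $\theta$ keeps all means nonnegative and has value at least $7/8$. By Lemma 5 with $\eta=1$, the adversary can force the path through $A_1,\dots,A_{H-2}$ using the conditional nominal laws. Any policy then plays the wrong action in $A_{H-2}$ with probability at least $1/2$ for one of the two values of $\theta$. For that $\theta$, its value is at most $1/2+\tau<5/8$. No policy is therefore $1/4$-optimal for both.

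A nominal episode reaches $A_{H-2}$ with probability at most $\beta^{H-2}+H\tau\le2\beta^{H-2}$. Until this happens, the runs on the two instances can be coupled to agree. After $N$ episodes, their success probabilities sum to at most $1+2N\beta^{H-2}$. This sum must be at least $3/2$, which proves the bound. ∎

### C.5 Proof of Proposition 2

Let $A=[t,\infty)$ with $t$ large, let $s_1=0$, and let $a,\theta\in\{-1,1\}$. Set

$$f(s,a)=\theta a\,\mathbf 1_A(s),\qquad r_1=0,\qquad r_2=\mathbf 1_{A^c},\qquad r_3=\mathbf 1\{s>0\}.$$

The stage-two value outside $A$ is $v_0=3/2-\rho$. Inside $A$, it is $v_+=\Phi(1)-\rho$ for action $\theta$ and $v_-=(\Phi(-1)-\rho)_+$ for the other action. Thus $v_0>v_+\ge v_-+1/3$.

The optimal value is at least $(1-\rho)v_0+\rho v_+-2\Phi(-t)$. If a policy plays $-\theta$ at the state $t$ in stage two, the law $(1-\rho)P_0+\rho\delta_t$ holds its value to at most $(1-\rho)v_0+\rho v_-$. For large $t$, the gap exceeds $\rho/4$, so no policy is $\epsilon$-optimal for both signs.

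The runs for the two signs can be coupled to agree until a query lands in $A$, which has probability at most $N\Phi(-t)$. Their success probabilities therefore sum to at most $1+N\Phi(-t)$. For large $t$, this is less than $3/2$. ∎
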